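# The Price of Active Learning from Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner facing strategic agents can make few mistakes and request few labels at the same time. Balcan and Beyhaghi showed that it can when the true features are uniform in a ball. We determine the trade-off for general distributions. Consider $T$ i.i.d. agents in dimension $d\ge 1+2\log T$, labeled by a halfspace, with a known Euclidean manipulation cost and disagreement coefficient $O(d)$. If the agents are truthful, $\tilde O(d)$ mistakes and $\tilde O(d^2)$ labels suffice. If they are strategic, the optimal number of labels for a budget of $M$ mistakes is $(dT/M)\,T^{\pm o(1)}$, the rate of passive learning. This holds for every $M$ from $d\,T^{o(1)}$ up to about $\sqrt{dT}$. Just above $\sqrt{dT}$, the number of labels drops to $\tilde O(d^2)$.

The lower bound applies to arbitrary randomized and nonlinear rules. The upper bound comes from a learner that needs neither a margin nor symmetry. For every distribution with a density, one version of it reaches error $\varepsilon$ after $\mathrm{poly}(d,\log\frac1\varepsilon)$ mistakes, even when an $\tilde\Omega(\varepsilon/d)$ fraction of the labels is wrong.

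## 1 Introduction

An active learner pays only for the labels it chooses to see. On an i.i.d. stream labeled by a halfspace, this economy need not cost any accuracy. The learner can skip every label that it is able to infer, and still predict as well as if it had seen them all [CAL94, Han14].

Strategic agents complicate this picture. An agent who can gain acceptance cheaply moves to the boundary of the published rule, and its report does not reveal how far it moved. A rejected agent has no reason to move. The learner can therefore obtain truthful data by rejecting everyone, but it then errs on every qualified agent. Label savings alone are easy to preserve. The question is whether they can be preserved together with a small number of mistakes.

Balcan and Beyhaghi [BB25] obtained both for homogeneous halfspaces under the uniform distribution on the ball. Their algorithm reaches error $\varepsilon$ with $\tilde O(d\log\frac1\varepsilon)$ labels and mistakes. It queries only rejected agents, and by symmetry nothing is lost by ignoring the others. They suggest that this reduction to the non-strategic case may apply to other active learners. We determine what is possible once the symmetry is gone.

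**Our Results and Techniques.** Section 3 states the following results formally.

1. **The trade-off.** On distributions where ordinary active learning saves exponentially many labels, a strategic learner with $M\ll\sqrt{dT}$ mistakes needs about $dT/M$ labels, and this many suffice. This is the rate of a passive learner that labels an initial segment of a truthful stream. The exponential savings return at $M\approx\sqrt{dT}$. In particular, no general reduction preserves both guarantees.

2. **Few mistakes for every distribution with a density.** If labels are available, $\mathrm{poly}(d,\log T)$ mistakes suffice, as do $d\,2^{O(\sqrt{\log T})}$. Neither bound depends on a margin, and both tolerate a small rate of arbitrary label noise.

3. **Two barriers.** Querying only rejected agents can force $\tilde\Omega(\sqrt{dT})$ mistakes. Under bounded (Massart) noise, regret $\tilde\Omega(\sqrt{dT})$ is unavoidable even if every label is free, whereas truthful agents allow $\tilde O(d)$.

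The main task of our learner is to reject some of its current false positives, so as to see where they really are, without rejecting many qualified agents. Each false positive is known only up to a line. We treat these lines as voters, each of which prefers a halfspace that rejects more of it. A maximal lottery then does at least as well as the unknown target on half of the voters. Intersecting many lotteries would lose too many voters, so we first use boosting and centerpoints to do most of the work with a single halfspace.

The lower bound hides negative agents directly below positions that otherwise hold positive agents. The two kinds submit almost identically distributed reports. When manipulation is cheap, every rule rejects a nearly convex set, and we arrange that inspecting $j$ hiding places rejects $j-2$ groups of qualified agents. A small nonnegative factorization keeps the disagreement coefficient low.

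### 1.1 Related Literature

The closest work is [BB25]. The mistake bounds of the Strategic Perceptron [ABBN21] and its successors [ABY23, SHGK24] depend on a margin or on hinge loss, and are proved with all labels available. Chen, Liu and Podimata [CLP20] prove data-dependent regret bounds. For finite classes on manipulation graphs, Hutton, Melrod and Shao [HMS26] obtain regret $O(\sqrt{T\log|\mathcal H|})$ and lower bounds against adaptive adversaries. Zhao, Mao and Liang [ZML25] obtain $\tilde O(\sqrt T)$ regret under Massart noise when only accepted agents are labeled. Hanneke and Yang [HY21] study the trade-off between mistakes and labels for truthful data. We know of no earlier subpolynomial mistake bound for strategic halfspace learning that holds for all densities without a margin, and of no earlier lower bound on the strategic trade-off.

Several of our tools come from elsewhere. Shao, Blum and Montasser [SBM23] order hypotheses by their distance from an agent and deploy random unions of them, for finite classes and with the true features revealed. Maximal lotteries are from social choice [Fis84]. Our boosting step is related to Clarkson's algorithm [Cla95] and to learning from random counterexamples [GU21]. Replacing a supermajority of halfspaces by one halfspace is a known Helly-type device; see [BHMZ20]. The lower bound uses the factorization of $(i-j)^2$ due to Hrubeš [Hru12], the triangle-piercing idea of Katchalski and Meir [KM88], and an exploration argument in the style of apple tasting [HLL00].

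**Organization of the Paper.** Section 2 gives the model and Section 3 the main theorems. Section 4 presents the learner and Section 5 the lower bound. Section 6 discusses limitations. The appendix proves two lemmas about the agents' responses.

## 2 Model and Preliminaries

**Strategic Manipulation.** We use the agents of [BB25]. Acceptance is worth $1$ and moving from $z$ to $x$ costs $c\|x-z\|_2$, where $c$ is known. Put $r=1/c$.

In each round the learner publishes a closed set $A\subseteq\mathbb R^d$, $d\ge2$. It may choose $A$ at random, and the agent sees the outcome. An agent $(z,y)\in\mathbb R^d\times\{\pm1\}$ is drawn from an unknown distribution $D$. If $\operatorname{dist}(z,A)\le r$, it reports a nearest point $x$ of $A$ and is *accepted*. Otherwise it reports $x=z$ and is *rejected*. The learner sees $x$ and may request $y$. A *mistake* is a rejected positive or an accepted negative.

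**Distributional Assumptions.** We assume throughout that $z$ has a density. We describe classifiers by the set of true feature vectors that they reject. Write $D^\pm(C)=\Pr[z\in C,\ y=\pm1]$ and $\operatorname{err}(C)=D^+(C)+D^-(C^c)$. The *noise* is at most $\nu$ if some open halfspace $R^*$ has $\operatorname{err}(R^*)\le\nu$. The case $\nu=0$ is *realizable*.

For realizable $D$, let $\mathrm{DIS}(\rho)$ be the set of points where some halfspace of error at most $\rho$ disagrees with $R^*$. The *disagreement coefficient* is
$$\theta=\sup_{\rho\ge1/T}\Pr[z\in\mathrm{DIS}(\rho)]/\rho .$$
Let $\mathcal D$ be the class of realizable distributions with $\theta\le16d$.

**Learning Objective.** Let $Q^*(M)$ be the infimum of those $Q$ for which some learner, on every $D\in\mathcal D$, makes at most $M$ mistakes and requests at most $Q$ labels in $T$ rounds. Both counts are in expectation. Logarithms are to base $2$.

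**Standard Tools.** For a class of sets of VC dimension $V$, each of the following holds with probability $1-\delta'$ [LLS01].

- **(VC1)** With $O((V\log\frac2\zeta+\log\frac1{\delta'})/\zeta)$ samples, every set of probability at most $\zeta/4$ has frequency at most $\zeta/2$, and every set of frequency at most $\zeta/2$ has probability at most $\zeta$.
- **(VC2)** With $O((V+\log\frac1{\delta'})/p^2)$ samples, all frequencies are within $p$ of the probabilities.

Intersections of $j$ halfspaces have VC dimension $O(dj\log 2j)$ [BEHW89]. Every finite multiset in $\mathbb R^m$ has a *centerpoint*: a point such that every closed halfspace containing it contains at least a $1/(m+1)$ fraction of the multiset [Rad46].

## 3 The Trade-off between Mistakes and Labels

**Theorem 1.** *There is a universal constant $\kappa$ such that the following holds for $T\ge2$ and $d\ge1+2\log T$, with $g=2^{\kappa\sqrt{\log T}}$.*

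1. *If $dg\le M\le\frac1\kappa\sqrt{dT/\log T}$, then*
$$\frac1{\kappa\log T}\cdot\frac{dT}{M}\ \le\ Q^*(M)\ \le\ g\cdot\frac{dT}{M}.$$
2. *If $M\ge\kappa\sqrt{dT\log T}$, then $Q^*(M)\le\kappa d^2\log^2T$.*
3. *With truthful agents, $\kappa d\log^2T$ mistakes and $\kappa d^2\log^2T$ labels are achievable together on $\mathcal D$.*

Items 2 and 3 follow from classical arguments. Item 1 combines the next two theorems.

**Theorem 2 (Upper bound).** *Let $d\ge2$, $\varepsilon,\delta\in(0,\frac12]$ and $k=\lceil\log(4/\varepsilon)\rceil$. Algorithm 1 publishes only unions of $O(k)$ halfspaces. For every $D$ with a density and noise at most $\nu$, with probability $1-\delta$ it outputs a rule of error at most $\varepsilon$ within the following bounds.*

| Version | Tolerated noise $\nu$ | Mistakes | Rounds and labels |
|---|---|---|---|
| (a) | $\varepsilon\,2^{-O(\sqrt k)}$ | $(d+\log\frac1\delta)\,2^{O(\sqrt k)}$ | $(d+\log\frac1\delta)\,2^{O(\sqrt k)}/\varepsilon$ |
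| (b) | $\varepsilon/(2048\,dk^3)$ | $\tilde O(d^6)$ | $\tilde O(d^4/\varepsilon)$ |

*Here $\tilde O$ hides a fixed power of $\log\frac d{\varepsilon\delta}$. The bounds on rounds hold surely.*

Given $T$ and $\nu$, running version (b) and then keeping its output gives $\tilde O(d^6)+O(d\log^3T)\,\nu T$ expected mistakes.

**Theorem 3 (Lower bound).** *Let $T\ge2$, $L=\lfloor(d-1)/(2\log T)\rfloor\ge1$ and $M\ge L$. Suppose that on every $D\in\mathcal D$ a learner makes at most $M$ mistakes and requests at most $Q$ labels of accepted agents, in expectation. Labels of rejected agents are free. Then*
$$M\big(Q+M+\sqrt{LT}\big)\ \ge\ LT/4096 .$$

**Corollary 4.** *Let $d\ge1+2\log T$, and let $T/d$ exceed a large enough constant.*

1. *A learner that queries only rejected agents makes $\Omega(\sqrt{dT/\log T})$ expected mistakes on some $D\in\mathcal D$.*
2. *Suppose the labels of a halfspace are flipped with a point-dependent probability of at most $1/4$. Even with all labels free, every learner makes $\Omega(\sqrt{dT/\log T})$ more expected mistakes than that halfspace on some such distribution.*

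With truthful agents, empirical risk minimization has regret $O(d\log^2T)$ in the setting of item 2 [MN06].

*Proof of Theorem 1.* For item 1, note that $d/(8\log T)\le L\le M$, and that $M\le2^{-14}\sqrt{LT}$ if $\kappa$ is large. Theorem 3 then gives $Q\ge2^{-13}LT/M$. For the upper bound, run version (a) with $\varepsilon=M/(2T)$ and $\delta=1/T$, and then keep its output without further queries. The expected number of mistakes is at most $d\,2^{O(\sqrt{\log T})}+M/2+1\le M$.

For item 3, predict with a consistent halfspace, and query only where two consistent halfspaces disagree [CAL94]. By (VC1), with probability $1-1/T$, for all $t\le T$ every halfspace consistent with the first $t$ agents has error at most $\rho_t=O(d\log T/t)$. The next label is then requested with probability at most $\theta\rho_t$. Summing over $t$ gives both bounds.

For item 2, publish $A=\emptyset$ for the first $t_0=\min(T,\lceil\sqrt{dT\log T}\rceil)$ rounds and use the same query rule on these truthful reports. Afterwards, publish a consistent halfspace shifted by $r$. The expected number of mistakes is at most $t_0+(T-t_0)\rho_{t_0}+1$. ∎

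## 4 A Distribution-Free and Noise-Tolerant Learner

### 4.1 The Algorithm

**Prediction Rules.** A *screen* is a finite intersection of open halfspaces, possibly all of $\mathbb R^d$. The threshold shift of [ABBN21] extends to screens.

**Lemma 5 (Strategic response).** *Let $C=\bigcap_j\{w_j\cdot z<b_j\}$ with $\|w_j\|=1$, and publish $A=\bigcup_j\{w_j\cdot x\ge b_j+r\}$. The rejected agents are exactly those with $z\in C$. If an accepted agent's report $x$ lies in the $j$-th halfspace of $A$, then $z=x-\lambda w_j$ for some $\lambda\in[0,r]$.*

A *filter* $F$ is a random screen. To *deploy* it, we draw a fresh screen in each round, publish as in Lemma 5, and request the label. Quantities such as $D^+(F)$ and $\operatorname{err}(F)$ are averaged over the draw. Intersections of filters use independent draws.

**Tests.** A *test* of $F$ at threshold $\zeta'$ deploys $F$ for the number of rounds given by (VC1) with $V=d+1$. Rejected agents are truthful, so the learner can form two sets of open halfspaces:

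- $V^+(F,\zeta')$ contains $R$ if at most a $\zeta'/2$ fraction of the rounds had a rejected positive inside $R$.
- $V^-(F,\zeta')$ contains $R$ if at most a $\zeta'/2$ fraction of the rounds had a rejected negative outside the closure of $R$.

If $\zeta'\ge1$, no rounds are used and every halfspace passes. Hyperplanes have probability zero, so (VC1) gives, with probability $1-O(\delta')$ and for all $R$ at once,
$$R\in V^+\Rightarrow D^+(F\cap R)\le\zeta',\qquad R\in V^-\Rightarrow D^-(F\setminus R)\le\zeta', \tag{1}$$
$$\operatorname{err}(R)\le\zeta'/4\ \Rightarrow\ R\in V^+\cap V^-. \tag{2}$$

**Parameters.** The two versions use the following values.

- Version (a): $s=\lceil\sqrt k\rceil$, $B=2^s$ and $\chi=1$.
- Version (b): $h=\lceil\log k\rceil$, $s=h+1$, $B=3(d+1)$ and $\chi=d$.

In both, put $p=2^{-s}/(8\chi k)$ and assume $\nu\le p\varepsilon/(64k)$. The noise bounds in Theorem 2 imply this assumption.

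The algorithm keeps an error bound $\alpha\in(\varepsilon/2,1]$ and sets $\zeta=p\alpha/(4k)$. Thus $\nu\le\zeta/8$. Every test will have threshold at least $\zeta$. A filter $F$ has *level* $j$ if $D^+(F)\le\alpha B^j$.

> **Algorithm 1: Expose-and-Refit**
>
> Start with $C=\mathbb R^d$ and $\alpha=1$. While $\alpha>\varepsilon/2$:
>
> 1. Compute $V_0=V^-(C,\zeta)$, then $F=\text{Expose}(C)$, then $V_1=V^-(F,\zeta)$.
> 2. Put $C_0=\mathbb R^d$. For $j=1,\dots,\lceil\log(2/\alpha)\rceil$, choose $R_j\in V_0\cap V_1\cap V^+(C_{j-1},2^{-j})$ and put $C_j=C_{j-1}\cap R_j$. Halt if there is no such $R_j$.
> 3. Replace $C$ by the last $C_j$, and $\alpha$ by $(1-p/2)\alpha$.
>
> Output $C$.

The screen $C$ always has at most $k$ halfspaces. The purpose of Expose is to find a filter of small error that rejects some of the false positives of $C$.

**Halfspaces as Graphs.** Given a unit vector $v$, let $\bar z$ be the projection of $z$ onto $v^\perp$. An affine function $f$ on $v^\perp$ defines the halfspace $R_f=\{z: v\cdot z<f(\bar z)\}$. These functions form a space of dimension $d$. The set of $f$ for which $R_f$ passes a given collection of tests is a finite union of closed polyhedra.

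Let $n$ be the sample size in (VC2) for accuracy $p$ and intersections of $s+1$ halfspaces.

> **Algorithm 2: Expose($C$)**
>
> 1. Deploy $C$ for $\lceil4n/\alpha\rceil$ rounds. If there are fewer than $n$ false positives, return $C$. Otherwise let $x_1,\dots,x_n$ be the reports of the first $n$.
> 2. Choose a published halfspace that contains at least $n/k$ of these reports. Let $w$ be its normal and $I$ the set of their indices. Put $\Lambda=1+r+\max_i\|x_i\|$.
> 3. For each $v\in\{w,-w\}$, using only halfspaces of the form $R_f$:
>    - Put $F_0=\mathbb R^d$ in version (a). In version (b), let $F_0$ be the halfspace returned by HeadStart (Section 4.3).
>    - For $t=1,\dots,s$, apply Lemma 6 to $F_{t-1}$ and $V_0\cap V^+(F_{t-1},\alpha B^{s-t})$. Let $F_t$ be the resulting filter.
>    - Put $F^v=F_s$. If any set of candidates was empty, put $F^v=C$ instead.
> 4. Return the equal mixture of $F^w$ and $F^{-w}$.

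### 4.2 Lotteries

Let $z_i$ be the true features behind $x_i$. By Lemma 5, for $i\in I$ the projection $\bar z_i=\bar x_i$ is known, and $|v\cdot z_i|<\Lambda$.

Let $\phi_i(f)$ be $f(\bar z_i)$ clipped to $[-\Lambda,\Lambda]$. For a screen built from halfspaces $R_f$, let $\phi_i$ be the minimum over those halfspaces, with $\phi_i(\mathbb R^d)=\Lambda$. For a filter of such screens, define
$$\operatorname{cov}(F,f')=\sum_{i\in I}\Pr\big[\phi_i(F)\ge\phi_i(f')\big].$$
The reason for this definition is that, for every draw of $F$,
$$z_i\in R_{f'}\ \text{ and }\ \phi_i(F)\ge\phi_i(f')\quad\Longrightarrow\quad z_i\in F. \tag{3}$$

**Lemma 6 (Lottery).** *Let $V$ be a nonempty finite union of closed polyhedra of affine functions, and let $F$ be a filter as above. There is a distribution of $f$ on $V$ such that the filter $F\cap R_f$ satisfies*
$$\operatorname{cov}(F\cap R_f,f')\ge\tfrac12\operatorname{cov}(F,f')\qquad\text{for every }f'\in V.$$

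*Proof.* Let $a_i(t)=\Pr[\phi_i(F)\ge t]$, which is nonincreasing in $t$, and put
$$\Psi(f,f')=\sum_{i\in I}a_i(\phi_i(f'))\Big(\mathbf 1[\phi_i(f)\ge\phi_i(f')]-\tfrac12\Big).$$
We need a distribution with $\mathbb E_f\Psi(f,f')\ge0$ for all $f'\in V$.

First, $\Psi(f,f')+\Psi(f',f)\ge0$. Indeed, if $\phi_i(f)>\phi_i(f')$, the two $i$-th terms sum to $\frac12\big(a_i(\phi_i(f'))-a_i(\phi_i(f))\big)\ge0$. The reverse case is symmetric, and in a tie both terms are nonnegative. So every mixed strategy has nonnegative payoff against itself. By the minimax theorem, every finite subset of $V$ supports a distribution with nonnegative payoff against all members of that subset.

The map $\phi=(\phi_i)_{i\in I}$ is bounded and piecewise affine, so $\phi(V)$ is a finite union of polytopes. Lifting their vertices gives a compact $V'\subseteq V$ with $\phi(V')=\phi(V)$, and we may replace $V$ by $V'$. Each $\Psi(\cdot,f')$ is upper semicontinuous. Hence the distributions on $V'$ with $\mathbb E_f\Psi(f,f')\ge0$ form a weakly closed set. These sets have the finite intersection property, so by compactness they have a common member. ∎

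### 4.3 A Head Start from Centerpoints

This subsection concerns version (b). Each lottery may halve the coverage, so we can afford only $O(\log k)$ of them. We therefore begin with a single halfspace of level $h+1$.

For a sequence $f_1,f_2,\dots$ and $0\le i\le t$, let $F_{t,i}$ be the intersection of the $R_{f_j}$ over a uniformly random $i$-element subset of $\{1,\dots,t\}$. In particular $F_{t,0}=\mathbb R^d$.

**Lemma 7 (Aggregation).** *Let $N=(d+1)m$, let $\bar f$ be a centerpoint of $f_1,\dots,f_N$, and let $G$ be a filter. For $1\le i\le m$:*

1. *If $t'\ge i$ and $G\cap F_{t-1,i-1}\cap R_{f_t}$ has level $j$ for all $i\le t\le t'$, then $G\cap F_{t',i}$ has level $j$.*
2. *If $G\cap F_{N,i}$ has level $j$, then $G\cap R_{\bar f}$ has level $j+i$.*
3. *$D^-(R_{\bar f}^c)\le(d+1)\max_tD^-(R_{f_t}^c)$, and $\bar f\ge\min_tf_t$ pointwise.*

*Proof.* For item 1, condition on the largest element of the random subset.

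Evaluation at a point is a nonzero linear functional of $f$. So at every point, at least $m$ of the $f_t$ are at least $\bar f$, and at least $m$ are at most $\bar f$. This gives item 3. It also shows that each $z\in R_{\bar f}$ lies in at least $m$ of the $R_{f_t}$. Such a $z$ lies in $F_{N,i}$ with probability at least $\binom mi/\binom Ni\ge(m/(eN))^i\ge B^{-i}$, which gives item 2. ∎

Let $\omega\in v^\perp$ be a centerpoint of $(\bar z_i)_{i\in I}$. We use three nested procedures. Each call of Halve or HeadStart has its own sequence $f_t$ and its own filters $F_{t,i}$.

> **Algorithm 3: Step, Halve and HeadStart**
>
> **Step.** The input is a list of filters $G_a$ with levels $j_a\ge2$. Return an $f$ that maximizes $\min(f(\omega),\Lambda)$ over $V_0\cap\bigcap_aV^+(G_a,\alpha B^{j_a-2})$.
>
> **Halve.** The input is a list of filters $G_a$ with levels $2j_a\ge2$. For $t=1,\dots,(d+1)\max_aj_a$, obtain $f_t$ by calling Step on all the filters $G_a\cap F_{t-1,i-1}$ with $1\le i\le\min(t,j_a)$, with levels $2j_a-2(i-1)$. Return a centerpoint of the $f_t$.
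>
> **HeadStart.** For $t=1,\dots,(d+1)h$, obtain $f_t$ by calling Halve on the filters $F_{t-1,i-1}$ with $1\le i\le\min(t,h)$, with levels $2^{h-i+1}$. Return $R_{\bar f}$ for a centerpoint $\bar f$ of the $f_t$.

The maximum in Step is attained whenever its feasible set is nonempty, because that set is a finite union of closed polyhedra.

**Lemma 8.** *Suppose that $D^-(C^c)\le\alpha$ and that (1) holds for all tests. Then all levels declared in Algorithm 3 are correct. If HeadStart returns $R_{\bar f}$, this halfspace has level $h+1$ and $D^-(R_{\bar f}^c)\le2(d+1)^2\alpha$. If some $R_{f^\circ}$ passes all tests, then HeadStart does return, and $\operatorname{cov}(R_{\bar f},f^\circ)\ge|I|/d$.*

*Proof.* By (1), intersecting with the output of Step lowers each input level by $2$. In Halve, induction on $t$ with Lemma 7(1) shows that $G_a\cap F_{t,i}$ has level $2j_a-2i$. At the last $t$ and $i=j_a$ this level is $0$. By Lemma 7(2), intersecting $G_a$ with the output of Halve gives level $j_a$.

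In HeadStart, $\mathbb R^d$ has level $2^h$ because $\alpha2^k\ge1$. The same induction shows that $F_{t,i}$ has level $2^{h-i}$. Lemma 7(2) with $i=h$ gives level $h+1$ for the output.

Every $R\in V_0$ has $D^-(R^c)\le\alpha+\zeta\le2\alpha$. Two applications of Lemma 7(3) give the bound on $D^-(R_{\bar f}^c)$.

If $f^\circ$ is always feasible, every output of Step has $f(\omega)\ge\min(f^\circ(\omega),\Lambda)$. By Lemma 7(3), so does $\bar f$. Hence $\omega$ lies in $\{\bar f\ge f^\circ\}$ or in $\{\bar f\ge\Lambda\}$. That set is a closed halfspace of $v^\perp$ or all of $v^\perp$. Since $\dim v^\perp=d-1$, it contains at least $|I|/d$ of the $\bar z_i$. Each of them has $\phi_i(\bar f)\ge\phi_i(f^\circ)$. ∎

### 4.4 Proof of Theorem 2

**The good event.** Consider a call of Expose with $D^-(C^c)\ge\alpha/2$, and let $\mu$ be the law of the true features of a false positive of $C$. By a Chernoff bound, $n$ false positives occur with probability at least $1-\delta'$. Their true features are i.i.d. from $\mu$, so (VC2) applies to them.

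The *good event* is that these two conclusions hold in every such call, and that (1) and (2) hold for every test. There are $O(k/p)$ iterations. The total number of tests is at most $2^{O(\sqrt k)}$ in version (a) and $\mathrm{poly}(d,k)$ in version (b). Let $\delta'$ be $\delta$ divided by a large multiple of this number. The good event then has probability at least $1-\delta/2$, and we assume it from now on.

**Lemma 9 (Exposure).** *Suppose $D^+(C)\le\alpha$ and $D^-(C^c)\le\alpha$. The output $F$ of Expose has $\operatorname{err}(F)=O((\chi^2+s)\alpha)$. If moreover $D^-(C^c)\ge\alpha/2$, then $D^-(F\setminus C)\ge p\alpha$.*

*Proof.* The filter $F_0$ has level $s$. This follows from $\alpha2^{s^2}\ge1$ in version (a), and from Lemma 8 in version (b). By (1), $F_t$ has level $s-t$, and $D^-(F_t^c)\le D^-(F_0^c)+2t\alpha$. This proves the first claim.

For the second, perturb $R^*$ to an open halfspace $R^\circ$ whose normal is not orthogonal to $w$. If the perturbation is small enough, $R^\circ$ contains every $z_i\in R^*$ and has error at most $\zeta/4$. For one sign $v=\pm w$ we can write $R^\circ=R_{f^\circ}$. Fix that sign. Since (2) holds for all halfspaces at once, $R^\circ$ passes every test, and no set of candidates is empty.

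In both versions $\operatorname{cov}(F_0,f^\circ)\ge|I|/\chi$. Lemma 6 gives
$$\operatorname{cov}(F_s,f^\circ)\ge2^{-s}n/(\chi k)=8pn .$$
We have $\mu((R^*)^c)\le2\nu/\alpha\le p$, so by (VC2) at most $2pn$ of the $z_i$ lie outside $R^*$. By (3), a draw of $F_s$ contains at least $6pn$ of the $z_i$ on average. Every draw is an intersection of at most $s+1$ halfspaces, so (VC2) gives $\mu(F_s)\ge5p$. Therefore $D^-(F\setminus C)\ge\frac12\cdot5p\cdot\frac\alpha2\ge p\alpha$. ∎

**Correctness.** We show by induction that $D^+(C)\le\alpha$ and $D^-(C^c)\le\alpha$. Both hold initially. By (2), $R^*$ is always a candidate in step 2 of Algorithm 1. The new screen $C'$ has $D^+(C')\le\alpha/2$. Its halfspaces lie in $V_0\cap V_1$, so $D^-(C\setminus C')$ and $D^-(F\setminus C')$ are each at most $k\zeta$. Hence
$$D^-(C'^c)=D^-(C^c)+D^-(C\setminus C')-D^-(C'\setminus C)\le D^-(C^c)-D^-(F\setminus C)+2k\zeta .$$
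Here $2k\zeta=p\alpha/2$. If $D^-(C^c)\ge\alpha/2$, Lemma 9 bounds the right side by $(1-p/2)\alpha$. Otherwise it is at most $(1+p)\alpha/2\le(1-p/2)\alpha$. At termination, $\operatorname{err}(C)\le2\alpha\le\varepsilon$.

**Rounds and mistakes.** Let $\Gamma=d\log\frac{k}{p\varepsilon}+\log\frac1{\delta'}$. A test at threshold $\zeta'$ lasts $O(\Gamma/\zeta')$ rounds, and $n=O(s^2\Gamma/p^2)$. The *cost* of a deployment is its length times the error of the filter deployed. Apart from HeadStart, one iteration lasts $O(s^2\Gamma/(p^2\alpha))$ rounds and has the following costs.

| Part | Cost |
|---|---|
| Collecting false positives | $O(n)$ |
| Computing $V_0$ and $V_1$ | $O((\chi^2+s)k\Gamma/p)$ |
| Tests for the lotteries | $O(s(B+\chi^2+s)\Gamma)$ |
| Step 2 of Algorithm 1 | $O(k\Gamma)$ |

The last row uses $\operatorname{err}(C_{j-1})\le2^{1-j}+\alpha+k\zeta=O(2^{-j})$. In version (a), each of $B$, $1/p$ and the number of iterations is $2^{O(\sqrt k)}$. This gives the stated bounds for the rounds and the total cost.

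In version (b), $1/p=\tilde O(d)$ and the table sums to $\tilde O(d^4)$. HeadStart performs $O(d^2k^2h)$ tests, each at a threshold $\zeta'\ge\alpha$. A tested filter has positive mass at most $B^2\zeta'$. Each of its draws intersects at most $h$ outputs of Halve and $2^h$ outputs of Step, so its false positive rate is $\tilde O(d\alpha)$. Each test therefore costs $\tilde O(d^3)$, and HeadStart costs $\tilde O(d^5)$ in $\tilde O(d^3/\alpha)$ rounds. Multiplying by the $\tilde O(d)$ iterations gives cost $\tilde O(d^6)$ and $\tilde O(d^4/\varepsilon)$ rounds.

Finally, the total cost is the sum of the conditional mistake probabilities. Thus $\exp(\text{mistakes}-2\cdot\text{cost})$ is a supermartingale, and with probability $1-\delta/2$ the number of mistakes is at most twice the cost plus $\ln(2/\delta)$. ∎

## 5 The Lower Bound

The notation of this section is independent of Section 4. Put $n=d-1$, and let $N=2^K$ with $4\le N\le T$. Then $2KL\le n$.

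### 5.1 The Hard Distributions

**Lemma 10.** *There is a vector space of dimension at most $2K$ with points $g_1,\dots,g_{2K}$, points $p_i,q_i$ and linear functionals $\ell_i$, for $1\le i\le N$, such that:*

1. *$\ell_j(g_a)\ge0$, $\ell_j(p_i)=(i-j)^2$ and $\ell_j(q_i)=(i-j)^2-1$;*
2. *every $p_i$ lies in $\operatorname{conv}(0,g_1,\dots,g_{2K})$;*
3. *if $i<i'<i''$, then $p_{i'}\in\operatorname{conv}(q_i,q_{i'},q_{i''})$.*

*Proof.* We use repeated folding, as in [Hru12]. Put $a_0(i)=i-(N+1)/2$ and $a_{t+1}(i)=|a_t(i)|-N/2^{t+2}$. The values of $a_t$ are $N/2^t$ numbers with unit spacing and center $0$, so $a_K=0$. Apply the identity $(a-b)^2=(|a|-|b|)^2+4(a^+b^-+a^-b^+)$ a total of $K$ times to get
$$(i-j)^2=4\sum_{t<K}\big(a_t^+(i)\,a_t^-(j)+a_t^-(i)\,a_t^+(j)\big).$$

Take the span of the $2K$ nonnegative functions $a_t^\pm$ on $\{1,\dots,N\}$, and let $\ell_j$ be evaluation at $j$. The function $p_i=(i-\cdot)^2$ is a nonnegative combination of the $a_t^\pm$. So item 2 holds if the $g_a$ are large positive multiples of these functions. The span contains $\mathbf 1=(p_1-2p_2+p_3)/2$, and we put $q_i=p_i-\mathbf 1$. This gives item 1.

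For item 3, average $q_i$ and $q_{i''}$ with the weights that average $i$ and $i''$ to $i'$. The result is $q_{i'}+(i'-i)(i''-i')\mathbf 1$. The point $p_{i'}=q_{i'}+\mathbf 1$ lies between it and $q_{i'}$. ∎

Place $L$ copies of this space, called *blocks*, in orthogonal subspaces of $\mathbb R^n$, scaled so that all the points lie in the unit ball. Index the blocks by $b$, and extend each $\ell_{b,j}$ by zero on the orthogonal complement of its block.

Choose also $4n$ *anchors* $a\in\mathbb R^n$ such that, for every $w$, at least $n$ of them satisfy $w\cdot a\ge4\|w\|$. To do so, take $2n$ vectors of which any $n$ are independent, together with their negatives. The $n$-th largest inner product with $w$ is then positive and continuous on the unit sphere, so it suffices to scale the vectors up.

We use coordinates $(u,s)\in\mathbb R^n\times\mathbb R$, and the true feature vector is $z=(u,\eta s)$ for a small $\eta>0$. For $J\in\{0,1,\dots,N\}^L$, the target labels a point positive when $s\ge f_J(u)$, where
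$$f_J=-1-4\sum_{b:\,J_b\ne0}\ell_{b,J_b}.$$
Let $H=2+\max_{J,a}|f_J(a)|$, with $a$ ranging over the anchors, and let $S=H+4$.

The *box* at $(u_0,s_0)$ is $(u_0+[-\sigma,\sigma]^n)\times[s_0-\frac14,s_0+\frac14]$. Choose $\sigma$ so small that every $f_J$, and every affine function of slope at most $4S$, varies by at most $\gamma=1/(10T)$ over the base of a box.

The distribution $D_J$ gives mass $1/4$ to each row below. This mass is split equally among the boxes of the row, and is uniform within each box.

| Group | Box centers | Label |
|---|---|---|
| Anchors | $(a,-H)$ | $-1$ |
| Guards | $(0,0)$ and all $(g_{b,a},0)$ | $+1$ |
| Blockers | all $(p_{b,i},1)$ | $+1$ |
| Columns $(b,i)$ | the *low* box $(q_{b,i},2)$ if $J_b=i$; otherwise the *high* box $(q_{b,i},2+S)$ | low $-1$, high $+1$ |

By Lemma 10(1), $f_J(q_{b,i})=3$ when $J_b=i$, and $f_J\le-1$ at all guards, blockers and other columns. At the anchors $f_J\ge2-H$. So $D_J$ is realizable.

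We will use the following observation twice. Let $(u,s)$ lie in a guard, blocker or low box, and let $(u',s')$ lie in the box of an anchor with $w\cdot a\ge4\|w\|$. Since $\|u\|\le2$ and $\|u'-a\|\le1$,
$$w\cdot(u'-u)\ge\|w\|\qquad\text{and}\qquad1\le s-s'\le S. \tag{4}$$

**Lemma 11.** *Every $D_J$ belongs to $\mathcal D$.*

*Proof.* It suffices to consider $1/T\le\rho<1/(16n)$. Each anchor box and guard box has mass at least $1/(16n)$, so a halfspace of error at most $\rho$ is correct at some point of each. Write its positive side as $w\cdot u+\beta s\ge\text{const}$. Comparing a correctly classified guard point and anchor point, (4) gives $\beta>\|w\|/S$. The positive side is therefore $s\ge f(u)$ for an affine $f$ of slope at most $S$.

At every guard, $f\le\frac14+\gamma$. By Lemma 10(2), $f\le\frac14+2\gamma$ on the bases of the blockers. Comparing with the guard at the origin gives $f\le\frac14+2\gamma+S$ on the bases of the columns. So all blockers and high boxes are classified correctly.

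At most $6n+1$ boxes remain. Consider one of mass $m$, and measure depth from its bottom if it is positive and from its top if it is negative. A halfspace as above that errs at depth $t$ errs at all points of depth less than $t-\gamma$. Hence $2m(t-\gamma)\le\rho$, and the box contributes at most $\rho+2m\gamma\le2\rho$ to $\mathrm{DIS}(\rho)$. Thus $\theta\le\max(16n,12n+2)\le16d$. ∎

Call a published set *sound* if fewer than $n$ anchor boxes are entirely accepted. An unsound set errs with probability at least $1/16$. The next lemma, proved in the appendix, refers to the low boxes of all columns, whether or not they carry mass.

**Lemma 12 (Sound rules).** *If $\eta$ is small enough, and $r$ is then large enough, every sound closed set $A$ has the following properties.*

1. *If $i<i'<i''$ and the low boxes $(b,i)$, $(b,i')$, $(b,i'')$ each contain a rejected point, then the blocker box $(b,i')$ is entirely rejected.*
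2. *If the low box of a column is entirely accepted, then the reports of uniform points from its low box and from its high box are within total variation distance $1/(32T)$.*

Scaling the features and $r$ by a common factor does not change the problem. So the construction applies to every cost $c$.

### 5.2 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $N$ be the least power of two with $LN\ge128(Q+M+\sqrt{LT})$. Since $M\ge L$, we have $N\ge128$. It suffices to prove $M\ge T/(16N)$.

Put $\mu=T/(4LN)$. If $\mu<1$, the claim follows from $M\ge L$. So assume $\mu\ge1$, which also gives $N\le T$. Draw the $J_b$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,N\}$.

*Inspection is costly.* If the rule in round $t$ is sound, let $U_t$ be the set of columns whose low box contains a rejected point. Otherwise let $U_t$ contain all $LN$ columns. In the sound case, Lemma 12(1) shows that at least $|U_t|-2L$ blockers are entirely rejected. In both cases, the probability of a mistake is at least
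$$\frac{|U_t|-2L}{16LN}. \tag{5}$$

Say that round $t$ *inspects* a column if the agent comes from that column, and either the column is in $U_t$ or the agent is accepted and queried. Each column has mass $1/(4LN)$. By (5), the expected number of inspecting rounds is at most $Y=4M+T/(2N)+Q$.

Let $\beta_{b,i}$ be the probability that column $(b,i)$ is ever inspected, given $J_b=0$. Then $\sum_{b,i}\beta_{b,i}\le2Y$. By the choice of $N$, the average of the $\beta_{b,i}$ satisfies $\bar\beta\le2Y/(LN)\le3/32$.

*Without inspection the negatives stay hidden.* Couple a run with $J_b=0$ and a run with $J_b=i$. Use the same other coordinates of $J$, the same randomness for the learner, and the same agents outside column $(b,i)$. Agents from that column arrive in the same rounds in both runs. When one arrives and the column is not in $U_t$, couple the two reports by Lemma 12(2).

The histories agree until the first run inspects the column or a coupling of reports fails. The probability that either ever happens is at most $\beta_{b,i}+1/32$. If neither happens, every agent from the column is an accepted negative in the second run.

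The number $X$ of these agents is binomial with mean $\mu\ge1$, so $\mathbb EX^2\le2\mu^2$. By Cauchy–Schwarz, given $J_b=i$, the expected number of mistakes on the column is at least $\mu\big(1-\sqrt{2\beta_{b,i}+1/16}\big)$. Summing over the columns and using concavity,
$$M\ge\sum_{b,i}\frac{\mu}{2N}\Big(1-\sqrt{2\beta_{b,i}+\tfrac1{16}}\Big)\ge\frac{L\mu}2\Big(1-\sqrt{2\bar\beta+\tfrac1{16}}\Big)\ge\frac{L\mu}4=\frac T{16N}.\qquad∎$$

*Proof of Corollary 4.* For item 1, apply Theorem 3 with $Q=0$, and with $M$ the larger of $L$ and the learner's worst-case expected number of mistakes. This gives $M=\Omega(\sqrt{LT})$, which exceeds $L$ when $T/d$ is large.

For item 2, change the columns as follows. Each column agent is *marked* with probability $1/4$. Unmarked agents are positive and lie in the high box. Marked agents are negative; they lie in the low box if $J_b=i$, and in the high box otherwise. The labels of the target are now flipped with probability at most $1/4$, and only in high boxes. The target is Bayes optimal, so the regret is at least the expected number of mistakes on anchors, blockers and low boxes.

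Repeat the proof of Theorem 3 with $M\ge L$ bounding the regret. Labels now agree in the two coupled runs, so queries no longer count as inspections and we may put $Q=0$. Let $X$ count only marked agents, so that $\mu=T/(16LN)$. The result is $M\ge T/(64N)$, and we conclude as in item 1. ∎

## 6 Discussion

**Why the Uniform Distribution Is Different.** In [BB25], the rejected side of the boundary mirrors the accepted side. In our hard distributions it carries no information about the hidden negatives. A small disagreement coefficient says that few true feature vectors are uncertain. It does not stop those few agents from submitting the same reports as many others. Our proof uses the fact that the marginal distribution is unknown, and it does not apply to a learner that is given truthful unlabeled data.

**Assumptions.** The cost is known and common to all agents. The density assumption lets us work with closed sets of candidates and perturb the target; no bound on the density is needed. The lower bound needs logarithmic dimension to keep $\theta$ small. We do not determine the trade-off for bounded $\theta$ in constant dimension.

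**Efficiency and Remaining Gaps.** Our upper bounds are information-theoretic. Unlike the algorithm of [BB25], ours is not known to run in polynomial time. The two sides of Theorem 1(1) differ by a factor $2^{O(\sqrt{\log T})}$. When $d$ is polylogarithmic in $T$, version (b) reduces the gap to a polylogarithmic factor. We leave open whether $d\cdot\mathrm{polylog}(T)$ mistakes are achievable in general.

## Appendix A: Deferred Proofs on the Agents' Responses

*Proof of Lemma 5.* We have $\operatorname{dist}(z,A)=\min_j(b_j+r-w_j\cdot z)^+$. This exceeds $r$ exactly when $z\in C$. If a nearest point $x$ of $A$ lies in the $j$-th halfspace, then it is also the nearest point of that halfspace. So $x-z$ is a nonnegative multiple of $w_j$, of length at most $r$. ∎

*Proof of Lemma 12.* Let $\Delta$ bound the diameter of the union of all the boxes, for all $\eta\le1$. Given $\eta$, take $r>\Delta$ so large that $\Delta/r\le\eta$ and
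$$\xi:=\frac{\Delta^2}{2(r-\Delta)}\le\frac\eta{20}.$$

*Agents move almost vertically.* Let $z_0=(u_0,\eta s_0)$ be an accepted point of a blocker or low box. Write a nearest point of $A$ as $x=z_0+\varrho\,(w,\beta)$, where $(w,\beta)$ is a unit vector. Some anchor point is rejected, so $r-\Delta<\varrho\le r$. For $z=(u,\eta s)$ in any box,
$$\|x-z\|^2\le\varrho^2-2\varrho\,(w,\beta)\cdot(z-z_0)+\Delta^2 .$$
Hence $z$ is accepted whenever
$$w\cdot(u-u_0)+\beta\eta(s-s_0)\ge\xi. \tag{6}$$

By soundness, some anchor with $w\cdot a\ge4\|w\|$ has a rejected point $(u',s')$ in its box. This point violates (6), so (4) gives
$$\|w\|<\xi+\beta\eta(s_0-s').$$
It follows that $\beta>-1/20$ and $\|w\|\le2\eta S$. For small $\eta$ we conclude that
$$\beta\ge\tfrac12\qquad\text{and}\qquad\|(w,\beta)-e_d\|\le4\eta S. \tag{7}$$

*Item 1.* Suppose that a point $z_0$ of blocker $(b,i')$ is accepted. Condition (6) reads $s\ge f(u)$, where $f$ is affine with slope at most $4S$ and $f(u_0)\le s_0+\frac1{10}$. Thus $f(p_{b,i'})\le\frac54+\frac1{10}+\gamma$. By Lemma 10(3), the same bound holds at one of $q_{b,i}$, $q_{b,i'}$, $q_{b,i''}$. On the base of that column, $f\le\frac54+\frac1{10}+2\gamma<\frac74$. Its low box is therefore entirely accepted, which is a contradiction.

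*Item 2.* Almost every $z$ has a unique nearest point $\pi(z)$ in $A$, because the distance function is differentiable almost everywhere. For such $z$ in the low box, put
$$\Phi(z)=(1-\tau)z+\tau\pi(z),\qquad\tau=\eta S/r .$$
By the triangle inequality, $\pi(z)$ is also the unique nearest point to $\Phi(z)$. So $z$ and $\Phi(z)$ are both accepted and submit the same report. It remains to show that if $Z$ is uniform on the low box, then $\Phi(Z)$ is nearly uniform on the high box.

Adding the two nearest-point inequalities for $z$ and $z'$ gives $(\pi(z)-\pi(z'))\cdot(z-z')\ge0$. Hence $\|\Phi(z)-\Phi(z')\|\ge(1-\tau)\|z-z'\|$. The density of $\Phi(Z)$ is therefore at most $(1-\tau)^{-d}$ divided by the volume of a box.

The high box is the low box translated by $\eta Se_d$. By (7) and $\Delta/r\le\eta$,
$$\|\Phi(z)-z-\eta Se_d\|\le\eta S(4\eta S+\eta).$$
The sides of a box have lengths $2\sigma$ and $\eta/2$, so $\Phi(Z)$ misses the high box with probability $O(\eta)$. The constant depends only on $d$, $S$ and $\sigma$. The total variation distance is thus at most $(1-\tau)^{-d}-1+O(\eta)$, uniformly in $A$. This is at most $1/(32T)$ when $\eta$ is small enough. ∎
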